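\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\AN}{\mathrm{AN}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheoremstyle{dotless}{}{}{}{}{\bfseries}{}{ }{}
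\theoremstyle{dotless}
\newtheorem{assa}{}
\renewcommand{\theassa}{(A\arabic{assa})}

\begin{document}
\title{Testing for ancestors in structural vector autoregressions of unknown rate and order: a dichotomy for sampling windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when causal ancestors can be found with error control if a linear structural vector autoregression of unknown order runs faster, by an unknown factor, than it is recorded. All components are recorded as sums over a common window, and the innovations have all moments. If the window length is a positive integer multiple of the sampling interval, as for monthly totals, a simple regression test is asymptotically valid. This holds uniformly over all rates and orders, under regularity bounds on the recorded data alone. For non-Gaussian infinitely divisible innovations, the method finds every ancestor without a faithfulness assumption. For every other window length, snapshots included, and every model whose innovations are infinitely divisible with densities, a test that is valid in the same sense has no power beyond its level.

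For totals, we also determine exactly which ancestors are lost when some of these innovations are Gaussian, provided that no long-run coefficient cancels. If all are Gaussian, nothing can be detected, even when the rate is known up to a factor of two.
\end{abstract}

\section{Introduction}
Ancestor regression \citep{sb2023} attaches p-values to causal claims in linear models, and \cite{sub2024} carry it over to structural vector autoregressions. Their guarantee presumes that the system takes one step per observation. Yet prices, gene expression and neural activity change many times between two measurements. \cite{sub2024} relate such fast dynamics to unobserved variables, and in their simulations an unobserved series destroys the error control. It has been known at least since \cite{sims1971} that slow sampling distorts lead-lag relations; see also \cite{breitung2002}. This raises the question of whether causal claims can be made with error control at all if the speed of the system is unknown.

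\subsection{Our contribution}
We show that the answer depends on how the data are recorded. We consider stable linear systems of unknown rate and order, with no hidden series and with innovations that have all moments. Each record is the sum, or equivalently the average, over a window of $w$ sampling intervals. Snapshots correspond to $w=0$ and period totals to $w=1$. We ask for error control that is uniform under regularity bounds on the recorded series. The statements on power below are for infinitely divisible innovations with densities.

\begin{itemize}
\item If $w$ is a positive integer, there is a test with an asymptotically standard normal statistic that needs neither the rate nor the order. If no innovation is Gaussian, it recovers all ancestral relations, feedback loops included (Theorems \ref{th:pop}, \ref{th:norm} and \ref{th:net}).
\item For every other $w$, every ancestral relation is undetectable. For any chosen series, the data can be imitated in total variation by systems in which this series drives all others and is driven by none (Theorem \ref{th:gap}).
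\item For positive integer $w$ and partly Gaussian innovations, the ancestors that our method is not guaranteed to find are undetectable, provided that no long-run coefficient cancels (Theorems \ref{th:gauss} and \ref{th:net}). The remaining obstruction is the one known for independent observations. The arrow of time does not remove it.
\end{itemize}

The closest earlier results concern identifiability for first-order non-Gaussian models at a known rate. \cite{gong2015} and \cite{tank2019} treat snapshots and \cite{gong2017} treat totals, with positive answers in both cases under further conditions. \cite{plis2015} allow for an unknown rate in first-order models under faithfulness. Our results show that snapshots and totals behave in opposite ways once rate and order are unknown and error control is required.

The positive part builds on two known facts. Averaging preserves long-run multipliers \citep{sims1971,geweke1978}, and totals over long periods approximately follow a static linear model \citep{gong2017,fan2024}. The negative part has the same logical form as the hardness results of \cite{robins2003} and \cite{shah2020}. Its main difficulty is that the imitating systems must be stable autoregressions, with one innovation per series, whose records obey fixed regularity bounds.

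\subsection{Structural vector autoregressive model with a sampling window}
The system $\bx_t\in\RR^d$, $t\in\mathbb{Z}$, is the stationary solution of
\begin{equation}\label{eq:svar}
\bx_t=\sum_{\tau=0}^{p}B_\tau\bx_{t-\tau}+\beps_t .
\end{equation}
Write $W(z)=I-\sum_\tau B_\tau z^\tau$ and $A(z)=W(z)^{-1}$, where $z$ also serves as the lag operator. We assume the following throughout.
\begin{assa}\label{a:iid}
The $\beps_t$ are i.i.d.\ with independent centered components. These have variances $\sigma_i^2>0$ and finite cumulants $\kappa_{r,i}$ of every order $r$.
\end{assa}
\begin{assa}\label{a:dag}
$B_0$ is strictly lower triangular for some ordering of the series.
\end{assa}
\begin{assa}\label{a:stable}
$\det W(z)\neq0$ for $|z|\le1$.
\end{assa}
The summary graph has an edge $k\to i$, $k\ne i$, if the polynomial $W_{ik}$ is not identically zero. It may contain cycles. Let $\AN(j)$ be the set of all $k\neq j$ with a directed path to $j$.

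The system takes $m\ge1$ steps per sampling interval, and we call $m$ the rate. The records are
\begin{equation}\label{eq:obs}
\by_n=\bx_{mn}+\bx_{mn-1}+\dots+\bx_{mn-q+1},\qquad q=\max\{1,\lceil wm\rceil\},\qquad n=1,\dots,T .
\end{equation}
The dimension $d$ and the relative window length $w\ge0$ are fixed and known. A model consists of $m$, $p$, the $B_\tau$ and the innovation laws, all of which are unknown. With $c(z)=1+z+\dots+z^{q-1}$ and $c(z)A(z)=\sum_{t\geq 0}H_tz^t$, we have $\by_n=\sum_tH_t\beps_{mn-t}$.

Uniform statements need some regularity, which we impose on the records only. Let $C_r(l_1,\dots,l_{r-1})$ be the joint cumulant tensor of $\by_0,\by_{l_1},\dots,\by_{l_{r-1}}$, and let $|\cdot|$ denote the sum of the absolute entries. Define
\begin{align*}
\|C_r\|&=\sum_{l_1,\dots,l_{r-1}}\big(1+\max_a|l_a|\big)\,|C_r(l_1,\dots,l_{r-1})|,\\
\Omega&=\sum_l\cov(\by_l,\by_0),\qquad \omega_j^2=\sum_l\cov\big(y_{l,j}^2,y_{0,j}^2\big).
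\end{align*}
For a sequence $K=(K_1,K_2,\dots)$ of positive numbers, $\cM(K)$ is the set of models with
\begin{equation}\label{eq:class}
\|C_r\|\le K_r\quad\forall r\ge2,\qquad\lambda_{\min}(\Omega)\ge1/K_1,\qquad\omega_j^2\ge1/K_1\quad\forall j .
\end{equation}
Conditions of this kind are standard in spectral analysis \citep[Chapter~2]{brillinger1981}. They put no bound on $m$ or $p$.

The next assumption is not needed for error control. We use it to describe the possible power.
\begin{assa}\label{a:id}
Every $\epsilon_{t,i}$ is infinitely divisible and has a Lebesgue density.
\end{assa}
Infinite divisibility is natural when the length of a step is unknown, since it says that an innovation can be split into i.i.d.\ contributions from arbitrarily many shorter steps. Examples are the Gaussian, Laplace, logistic and centered gamma laws. It implies $\kappa_{4,i}\ge0$, with equality only in the Gaussian case. Every model with $\kappa_{4,i}\geq0$ for all $i$ belongs to some $\cM(K)$; see Appendix \ref{app:not}.

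\subsection{Identifying $\AN$ via long-run residuals}
Let
\[
u_{n,k}=\bgam_k^\top\by_n,\qquad\bgam_k=\Omega^{-1}\be_k/(\Omega^{-1})_{kk},
\]
where $\be_k$ is the $k$th unit vector. Summed over a long period, $u_{n,k}$ is essentially the residual from regressing the total of series $k$ on the totals of the others. As in \cite{sb2023}, such a residual should involve only the innovations of $k$ and its children. We compare its square with the squared records of a target $j\neq k$:
\[
\theta_k^j=\sum_{l,l'}\cov\big(u_{l,k}u_{l',k},\,y_{0,j}^2\big).
\]

\begin{theorem}\label{th:pop}
Assume \ref{a:iid}--\ref{a:stable}, and let $w$ be a positive integer. For $k\ne j$,
\begin{equation}\label{eq:theta}
\theta_k^j=\frac{1}{\{mw(\Omega^{-1})_{kk}\}^{2}}\sum_{i=1}^d\frac{\kappa_{4,i}}{\sigma_i^4}\,W_{ik}(1)^2\sum_{t\ge0}(H_t)_{ji}^2 .
\end{equation}
In particular, $\theta_k^j=0$ if $k\notin\AN(j)$. If $\kappa_{4,i}>0$ for all $i$, then $k\in\AN(j)$ if and only if there are distinct $k=k_0,k_1,\dots,k_r=j$ with $\theta_{k_{a-1}}^{k_a}>0$ for all $a$.
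\end{theorem}

The windows matter for the following reason. For positive integer $w$, they cover every step of the system equally often. Hence, the long-run effect of an innovation on the records does not depend on where it falls within a sampling interval.

Squaring the residual prevents cancellation between the terms in \eqref{eq:theta} when the $\kappa_{4,i}$ have the same sign. The last statement therefore needs no faithfulness assumption. It also covers edges whose long-run effect is zero.

\subsubsection*{Adversarial setups}
We now turn to relations that no method can find.

\begin{definition}\label{def:und}
An ancestor $k\in\AN(j)$ is \emph{undetectable} in a model $P$ if there are a sequence $K$ with $P\in\cM(K)$ and models $Q_1,Q_2,\dots\in\cM(K)$ with the following properties. In each $Q_a$ we have $k\notin\AN(j)$. For every $T$, the law of $(\by_1,\dots,\by_T)$ under $Q_a$ converges in total variation to its law under $P$ as $a\to\infty$.
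\end{definition}

In this case, for every sample size and every test of $k\notin\AN(j)$, the power at $P$ is at most the size of the test over $\cM(K)$.

\begin{theorem}\label{th:gap}
Assume \ref{a:iid}--\ref{a:id}, and let $w\ge0$ not be a positive integer. Then every ancestor of every series $j$ is undetectable. The models $Q_a$ can be chosen such that $B_0=0$, all edges of the summary graph start at $j$, and all innovations are non-Gaussian and satisfy \ref{a:id}.
\end{theorem}

Innovations of one series that fall at different positions within a sampling interval are independent. If the windows cover time unevenly, these innovations can leave unrelated traces in the records. A single fast series can then play the part of arbitrarily many hidden ones. The proof shows that this can be arranged within a stable autoregression.

For positive integer $w$, Gaussian innovations are the obstruction. Write $k\Rightarrow j$ if there is an $i$ with a non-Gaussian innovation such that $W_{ik}\not\equiv0$ and $A_{ji}\not\equiv0$. Here $i$ may equal $k$ or $j$. Let $\AN^*(j)\subseteq\AN(j)$ be the set of all $k\ne j$ with a chain $k\Rightarrow\dots\Rightarrow j$.

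\begin{theorem}\label{th:gauss}
Assume \ref{a:iid}--\ref{a:id}, and let $w$ be a positive integer. Then every $k\in\AN(j)\setminus\AN^*(j)$ is undetectable. If $P$ has rate $m$, all $Q_a$ can be chosen to have rate $2m$.
\end{theorem}

Suppose that no transfer function from an ancestor cancels to zero. Then $k\in\AN^*(j)$ if and only if some directed walk from $k$ to $j$ starts with an edge that has a non-Gaussian innovation at one of its ends. This matches the Gaussian obstruction for independent observations \citep[Proposition~1]{sb2023}; see also \cite{hoyer2008}. The lags of the effects play no role.

If all innovations are Gaussian, $\AN^*(j)$ is empty. Take $w=m=1$, so that the system is observed directly. Lagged effects are then found by Granger tests or by the method of \cite{sub2024}. By Theorem \ref{th:gauss}, the size of such a test is at least its power as soon as $m=2$ is admitted. The reason is that a nearly band-limited series is nearly predictable, so its effects can appear to precede it.

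\section{Estimation from data and asymptotics}
Split the first $Nb$ records into $N=\lfloor T/b\rfloor$ consecutive blocks $I_1,\dots,I_N$ of length $b$, and put
\[
\bar\by_\nu=\frac1{\sqrt b}\sum_{n\in I_\nu}\by_n,\qquad R_{\nu,j}=\frac1{\sqrt b}\sum_{n\in I_\nu}y_{n,j}^2 .
\]
Let $\hat u_{\nu,k}$ be the least squares residuals of $\bar y_{\nu,k}$ versus $\bar\by_{\nu,-k}$, without an intercept. To test $k\notin\AN(j)$, we use
\begin{equation}\label{eq:stat}
s_k^j=\sqrt N\;\widehat{\operatorname{corr}}\big(\hat u_{\nu,k}^2,\,R_{\nu,j}\big),\qquad p_k^j=2\big\{1-\Phi(|s_k^j|)\big\}.
\end{equation}
Here $\widehat{\operatorname{corr}}$ is the sample correlation over the blocks, set to zero if undefined, and $\Phi$ is the standard normal distribution function. This has the form of the heteroscedasticity test of \cite{koenker1981}. The target is squared before the summation over a block, and the residual after it. No autoregression is fitted.

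\begin{theorem}\label{th:norm}
Assume \ref{a:iid}--\ref{a:stable}, and let $w$ be a positive integer. Let $T\to\infty$ with $b/T^{1/4}\to\infty$ and $b/T^{1/2}\to0$. Then, for every $K$ and $k\neq j$,
\[
\sup_{Q\in\cM(K):\ k\notin\AN(j)}\ \sup_{x\in\RR}\ \big|Q(s_k^j\le x)-\Phi(x)\big|\to0 .
\]
For a fixed model in $\cM(K)$ with $\theta_k^j\ne0$, we have $|s_k^j|\to\infty$ in probability.
\end{theorem}

The test does not depend on $K$, and the rate and the order of the null models may grow arbitrarily with $T$. The price is a slower growth of the statistic under the alternative. It is of order $\sqrt T/b$, compared with $\sqrt T$ for ancestor regression on a directly observed system of known order.

\section{Inferring effects in networks}
To estimate all ancestral relations, we follow the nodewise and recursive scheme of \cite{sub2024}; see Algorithm \ref{alg}. Cycles are kept, as the summary graph may have them.

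\begin{algorithm}
\caption{Ancestors from period totals}\label{alg}
\begin{algorithmic}
\State \textbf{Inputs:} records $\by_1,\dots,\by_T$, block length $b$ (for example $\lceil T^{1/3}\rceil$), level $\alpha$
\For{$k=1$ to $d$}
\State Regress $\bar y_{\nu,k}$ on $\bar\by_{\nu,-k}$ and compute $p_k^j$ from \eqref{eq:stat} for all $j\ne k$
\EndFor
\State Draw an arrow from $k$ to $j$ if $p_k^j$ is significant at level $\alpha$ after Bonferroni--Holm correction
\State \textbf{Returns:} $\widehat{\AN}(j)=\{k\ne j:\text{a path of arrows leads from }k\text{ to }j\}$ for all $j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:net}
Under the conditions of Theorem \ref{th:norm}, the following hold.
\begin{enumerate}
\item[(a)] For every $K$,
\[
\limsup_{T\to\infty}\sup_{Q\in\cM(K)}Q\big(\exists j:\ \widehat{\AN}(j)\not\subseteq\AN(j)\big)\le\alpha .
\]
\item[(b)] If $\kappa_{4,i}>0$ for all $i$ in the model $P$, in particular if all innovations are infinitely divisible and non-Gaussian, then
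\[
\liminf_{T\to\infty}P\big(\widehat{\AN}(j)=\AN(j)\ \forall j\big)\ge1-\alpha .
\]
\item[(c)] Let $P$ satisfy \ref{a:id}. Suppose that $W_{ik}(1)\ne0$ whenever $\epsilon_{t,i}$ is non-Gaussian and $W_{ik}\not\equiv0$. Then $P\big(\AN^*(j)\subseteq\widehat{\AN}(j)\ \forall j\big)\to1$, and all other ancestors are undetectable.
\end{enumerate}
\end{theorem}

Theorems \ref{th:gap} and \ref{th:net}(a,b) together give the dichotomy. For non-Gaussian innovations satisfying \ref{a:id}, all ancestors can be found with uniform error control if $w$ is a positive integer, and none otherwise. For a given pattern of non-zero coefficients, the condition in (c) excludes only finitely many hyperplanes.

\section{Discussion}
\subsection{Outlook: Background knowledge and other designs}
The imitating models are extreme on the fine time scale. Their order is not bounded. In Theorem \ref{th:gap}, the rate is not bounded either, and the series other than $j$ have little noise of their own. That construction uses prime rates, so for rational $w>0$ it relies on the rounding in \eqref{eq:obs}. The same extreme systems are allowed in Theorem \ref{th:norm}, where they do no harm.

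Background knowledge can exclude them. For example, snapshots of a first-order system again form a first-order autoregression, whose coefficients vanish for non-ancestors. Theorem \ref{th:gap} shows that, under \ref{a:id}, some restriction of this kind is indispensable for snapshots. It cannot be replaced by non-Gaussianity or by a larger sample.

We have not treated tapered windows, designs that mix totals with snapshots, or hidden series. Nor do we characterize the possible power when \ref{a:id} fails. Our guarantees for the test are asymptotic, and we have not studied it by simulation.

\subsection{Conclusion}
For linear systems of unknown rate and order, the recording scheme decides whether causal discovery with error control is possible. With totals over complete periods, a regression on block sums gives asymptotically valid p-values. If the innovations are non-Gaussian and infinitely divisible with densities, it recovers all ancestral relations, whereas snapshots of the same system certify none. Where one can choose between period averages and end-of-period values, this is a reason to prefer the averages.

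\newpage
\appendix
\allowdisplaybreaks
\section{Proofs}
\subsection{Additional notation}\label{app:not}
A \emph{profile} is a sequence $\phi:\mathbb{Z}\to\RR^d$ with $\|\phi\|=\sum_l(1+|l|)|\phi(l)|<\infty$. For a series $i$ and a phase $\rho\in\{0,\dots,m-1\}$, let $\phi_{i,\rho}(l)=H_{\rho+ml}\be_i$, with $H_t=0$ for $t<0$. These sequences decay geometrically by \ref{a:stable}. We have
\begin{align}
\by_n&=\sum_{i,\rho}\sum_l\phi_{i,\rho}(l)\,\epsilon_{m(n-l)-\rho,\,i},\label{eq:poly}\\
C_r(l_1,\dots,l_{r-1})&=\sum_{i,\rho}\kappa_{r,i}\sum_l\phi_{i,\rho}(l)\otimes\phi_{i,\rho}(l+l_1)\otimes\dots\otimes\phi_{i,\rho}(l+l_{r-1}).\label{eq:cum}
\end{align}
Since $1+\max_a|l_a|\le(1+|l|)\prod_a(1+|l+l_a|)$, the inner sum in \eqref{eq:cum}, viewed as an $r$-linear map of profiles, has norm at most one. Hence, $\|C_r\|<\infty$.

Put $\bar\phi_{i,\rho}=\sum_l\phi_{i,\rho}(l)$. Then $\Omega=\sum_{i,\rho}\sigma_i^2\bar\phi_{i,\rho}\bar\phi_{i,\rho}^\top$. This is positive definite because the vectors $\sum_\rho\bar\phi_{i,\rho}=qA(1)\be_i$ span $\RR^d$. If all $\kappa_{4,i}\ge0$, then $\cum(y_{0,j},y_{0,j},y_{l,j},y_{l,j})\ge0$ by \eqref{eq:cum}, so $\omega_j^2\ge2\var(y_{0,j})^2>0$. Such a model thus lies in some $\cM(K)$.

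For centered stationary processes, write $\by^{(a)}\rightsquigarrow\by$ if the finite-dimensional laws converge weakly and $\|C_r^{(a)}-C_r\|\to0$ for all $r\ge2$. We speak of \emph{strong} convergence if the finite-dimensional laws also converge in total variation. Both notions are metrizable, so approximations can be iterated. At a fixed rate, $\rightsquigarrow$ holds if the profiles converge in norm and the innovations converge weakly and in all cumulants. This follows from \eqref{eq:cum} and from truncating \eqref{eq:poly} in $L_2$.

All quantities in \eqref{eq:class} are continuous under $\rightsquigarrow$. To prove undetectability, it therefore suffices to find null models whose records converge strongly to those of $P$. After finitely many are discarded, they lie in a common $\cM(K)$ with $P$.

Finally, $(\by_1,\dots,\by_T)$ is the sum of an invertible linear image of $(\beps_m,\beps_{2m},\dots,\beps_{Tm})$ and an independent term. Indeed, the map is block triangular with diagonal blocks $A(0)$. Under \ref{a:id}, the records thus have a joint density and a non-singular covariance matrix.

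\subsection{Previous work}
We use the following classical results.

\emph{Product formula} \citep[Theorem~2.3.2]{brillinger1981}. The joint cumulant of several products of random variables is a sum over the partitions of all factors that connect the products. Each term is the product of the joint cumulants of the parts.

\emph{Kolmogorov's representation} \citep[Section~28]{billingsley1995}. A centered infinitely divisible law with finite variance has log characteristic function $u\mapsto\int(e^{\mathrm{i}ux}-1-\mathrm{i}ux)x^{-2}\mu(dx)$ for a finite measure $\mu$. If the law has all moments, so does $\mu$, and $\kappa_r=\int x^{r-2}\mu(dx)$.

\emph{Hermite form} \citep[Section~6.3]{kailath1980}. Let a real polynomial matrix have $g$ rows and rank $g'$ over the rational functions. Then it can be multiplied from the left by a real polynomial matrix with constant non-zero determinant such that $g-g'$ rows vanish.

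\emph{Runge's theorem.} A function that is analytic near a compact set with connected complement is a uniform limit of polynomials on this set.

\emph{Fej\'er--Riesz theorem.} A positive even trigonometric polynomial is the squared modulus, on the unit circle, of a real polynomial without zeros in the closed unit disc.

\subsection{Proof of Theorem \ref{th:pop}}
The $t$th coefficient of $A(z)$ enters $H_t,\dots,H_{t+q-1}$. As $q=wm$, these indices meet each residue class modulo $m$ exactly $w$ times. Hence,
\[
\bar\phi_{i,\rho}=wA(1)\be_i\eqqcolon\bar\phi_i\quad\forall\rho,\qquad\Omega=mw^2A(1)\Sigma A(1)^\top,\qquad\Sigma=\diag(\sigma_i^2).
\]
It follows that
\begin{equation}\label{eq:load}
\bgam_k^\top\bar\phi_i=\frac{W_{ik}(1)}{\sigma_i^2\,mw(\Omega^{-1})_{kk}},\qquad\bgam_k^\top\Omega\be_j=0\quad\text{for }j\neq k .
\end{equation}
Let $h_{ji}=\sum_t(H_t)_{ji}^2$, which vanishes if and only if $A_{ji}\equiv0$. By \eqref{eq:cum} and the product formula,
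\begin{align*}
\boldsymbol{\delta}&\coloneqq\sum_l\cov(\by_l,y_{0,j}^2)=\sum_i\kappa_{3,i}h_{ji}\bar\phi_i,\\
\Theta&\coloneqq\sum_{l,l'}\cov(\by_l\by_{l'}^\top,y_{0,j}^2)=\sum_i\kappa_{4,i}h_{ji}\bar\phi_i\bar\phi_i^\top+2\,\Omega\be_j\be_j^\top\Omega .
\end{align*}
As $\theta_k^j=\bgam_k^\top\Theta\bgam_k$, \eqref{eq:load} gives \eqref{eq:theta}.

For any index set $S$, the block $W_{S,S^c}$ vanishes identically if and only if $A_{S,S^c}$ does. Taking $S=\AN(j)\cup\{j\}$ shows that $h_{ji}\ne0$ requires $i\in\AN(j)\cup\{j\}$. Also, $W_{ik}(1)\ne0$ requires that $i$ is $k$ or a child of $k$. For $k\notin\AN(j)$, no $i$ satisfies both, so
\begin{equation}\label{eq:null}
\Theta\bgam_k=0\quad\text{and}\quad\boldsymbol{\delta}^\top\bgam_k=0 .
\end{equation}
In particular, $\theta_k^j=0$, and a chain as in the theorem implies $k\in\AN(j)$.

Now let all $\kappa_{4,i}>0$. Let $S$ consist of $j$ and all $k$ that are linked to $j$ by such a chain. Put $S'=\{i:A_{S,i}\not\equiv0\}$. By \ref{a:dag}, $A_{ii}(0)=1$, so $S\subseteq S'$. Take $i\in S'$ and $j'\in S$ with $h_{j'i}>0$. If $W_{ik}(1)\ne0$, then either $k=j'$ or, by \eqref{eq:theta}, $\theta_k^{j'}>0$. In both cases $k\in S$. The rows of $W(1)$ indexed by $S'$ are therefore supported on $S$. They are linearly independent, so $|S'|\le|S|$ and $S'=S$. Hence, $A_{S,S^c}\equiv0$, $W_{S,S^c}\equiv0$ and $\AN(j)\subseteq S$. \qed

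\subsection{Proof of Theorem \ref{th:norm}}
Take any sequence of models in $\cM(K)$, indexed by $T$. Constants in $O(\cdot)$ do not depend on the model. Let $\mathbf{v}_n=(\by_n,\,y_{n,j}^2-\EE y_{n,j}^2)$ and
\[
V_\nu=(\bar\by_\nu,F_\nu)=b^{-1/2}\sum_{n\in I_\nu}\mathbf{v}_n,\qquad F_\nu=R_{\nu,j}-\EE R_{\nu,j}.
\]

The cumulants of $\mathbf{v}_n$ have bounded norms $\|\cdot\|$ of every order. To see this, apply the product formula. Order the parts of a connecting partition such that each shares a time index with an earlier one, and sum out the time indices starting from the last part. The weights cause no difficulty, as the diameter of all time indices is at most the sum of the diameters of the parts.

After passing to a subsequence, the long-run covariance matrix of $\mathbf{v}_n$ converges. Let $V=(Y,F)$ be centered Gaussian with the limiting covariance. By \eqref{eq:class}, $\Omega_0=\cov(Y)$ is non-singular and $\var(F)>0$.

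For lags with $\max_a|l_a|=h$, there are at most $2h$ indices $n\in I_\nu$ for which some $n+l_a$ leaves $I_\nu$. Writing $\Lambda_r$ for the $r$th cumulant tensor of $\mathbf{v}_n$ summed over all lags, we obtain for $r\geq2$
\begin{equation}\label{eq:block}
\begin{aligned}
\cum(V_\nu,\dots,V_\nu)&=b^{1-r/2}\Lambda_r+O(b^{-r/2}),\\
\sum_{(\nu_2,\dots,\nu_r)\ne(\nu,\dots,\nu)}\big|\cum(V_\nu,V_{\nu_2},\dots,V_{\nu_r})\big|&=O(b^{-r/2}).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:clt}
For every polynomial $f$ on $\RR^{d+1}$, we have $\EE f(V_\nu)\to\EE f(V)$, and $N^{-1/2}\sum_\nu\{f(V_\nu)-\EE f(V_\nu)\}$ converges in law to $\mathcal{N}\{0,\var f(V)\}$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:block}. Expand $\cum\{f(V_{\nu_1}),\dots,f(V_{\nu_r})\}$ by the product formula, and sum over $\nu_2,\dots,\nu_r$ as above. By \eqref{eq:block}, the result is $O(1)$. So the $r$th cumulant of the normalized sum is $O(N^{1-r/2})$. For $r=2$, all terms with a part of size at least three, or with a part that meets two different blocks, contribute $o(1)$. The remaining terms converge to $\var f(V)$. The method of moments completes the proof.
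\end{proof}

Let $\hat\Omega=N^{-1}\sum_\nu\bar\by_\nu\bar\by_\nu^\top$. Then $\hat u_{\nu,k}=\hat\bgam^\top\bar\by_\nu$ with $\hat\bgam=\hat\Omega^{-1}\be_k/(\hat\Omega^{-1})_{kk}$. By \eqref{eq:block} and Lemma \ref{lem:clt},
\[
\hat\bgam-\bgam_k=O_p(N^{-1/2}+b^{-1}).
\]
Moreover, $\bgam_k$ has a limit $\bgam_0\neq0$. Put $U=\bgam_0^\top Y$. By the lemma, the sample variances of $\hat u_{\nu,k}^2$ and $R_{\nu,j}$ converge in probability to $\var(U^2)>0$ and $\var(F)>0$. Their sample covariance is $\hat\bgam^\top\hat M\hat\bgam$, where
\[
\hat M=\frac1N\sum_\nu(\bar\by_\nu\bar\by_\nu^\top-\hat\Omega)F_\nu=\frac1N\sum_\nu(\bar\by_\nu\bar\by_\nu^\top-\Omega_0)F_\nu+o_p(N^{-1/2}).
\]
By \eqref{eq:block}, $M\coloneqq\EE[\bar\by_\nu\bar\by_\nu^\top F_\nu]=b^{-1/2}\Theta+O(b^{-3/2})$. By the lemma, $\sqrt N(\hat M-M)=O_p(1)$ and
\begin{equation}\label{eq:lim}
\sqrt N\,\hat\bgam^\top(\hat M-M)\hat\bgam\ \to\ \mathcal{N}\big[0,\var\{(U^2-\EE U^2)F\}\big]\quad\text{in law}.
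\end{equation}

Suppose that $k\notin\AN(j)$ along the sequence. By \eqref{eq:null}, $U$ and $F$ are uncorrelated, hence independent. The variance in \eqref{eq:lim} is then $\var(U^2)\var(F)$. Again by \eqref{eq:null}, $\hat\bgam^\top\Theta\hat\bgam=(\hat\bgam-\bgam_k)^\top\Theta(\hat\bgam-\bgam_k)$. Thus,
\[
\sqrt N\,\hat\bgam^\top M\hat\bgam=O_p\big\{(Nb)^{-1/2}+N^{1/2}b^{-3/2}\big\}=o_p(1),
\]
because $N/b^3\le T/b^4\to0$. So $s_k^j\to\mathcal{N}(0,1)$ in law. Every subsequence of every sequence of null models has a further subsequence with this limit. As $\Phi$ is continuous, the uniform statement follows.

For a fixed model, the same expansions give
\[
s_k^j=\sqrt{N/b}\;\frac{\theta_k^j+o_p(1)}{\{\var(U^2)\var(F)\}^{1/2}}+O_p(1),
\]
and $N/b\to\infty$. \qed

\subsection{Proof of Theorem \ref{th:gap}}
Fix $j$. A \emph{star model} has any rate and is of the form
\begin{equation}\label{eq:star}
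g_j(z)x_{t,j}=\epsilon_{t,j},\qquad x_{t,i}=g_i(z)x_{t,j}+\epsilon_{t,i}\quad(i\ne j).
\end{equation}
Here the $g_i$ are real polynomials with $g_j(0)=1$ and $g_i(0)=0$ for $i\ne j$, and $g_j$ has no zeros in the closed unit disc. The innovations are non-zero multiples of centered Poisson variables. Such a model satisfies \ref{a:iid}--\ref{a:stable} with $B_0=0$ and $\AN(j)=\emptyset$. Let $\cT$ be the closure under $\rightsquigarrow$ of the laws of the records of star models. We first show that $\cT$ contains the law of the records of $P$, and then pass to strong convergence.

\subsubsection*{Shot noise processes}
Let $\fA$ be the Banach algebra of real Laurent series $\phi(v)=\sum_l\phi(l)v^l$ with norm $\sum_l(1+|l|)|\phi(l)|$. Profiles are the elements of $\fA^d$. Let $\fB$ consist of the series $X=\sum_\beta X_\beta(v)\zeta^\beta$ in finitely many further variables $\zeta$, with integer multi-indices $\beta$, coefficients $X_\beta\in\fA$ and $\sum_\beta\|X_\beta\|<\infty$. We add variables as needed. For $X$ in $\fB$ or $\fB^d$, put
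\[
|X|_r=\Big(\sum_\beta\|X_\beta\|^r\Big)^{1/r}.
\]
Then $|XX'|_r\le|X|_1|X'|_r$ by Young's inequality, and $|X|_r\le|X|_2$ for $r\ge2$.

For $X\in\fB^d$ and $\lambda>0$, define the process
\[
\by[X,\lambda]_n=\sum_\beta\sum_lX_\beta(l)\,\pi_{\beta,n-l},
\]
where the $\pi_{\beta,n}$ are independent centered Poisson variables with parameter $\lambda$. Shifting one profile $X_\beta$ in time does not change its law. All cumulants of $\pi_{\beta,n}$ of order at least two equal $\lambda$. As in \eqref{eq:cum}, and by H\"older's inequality, the $r$th cumulants of $\by[X,\lambda]$ and $\by[X',\lambda]$ differ in norm by at most
\[
r\lambda\,|X-X'|_r\,(|X|_r+|X'|_r)^{r-1}.
\]
With the same $\pi_{\beta,n}$, the mean squared difference of the two processes is at most $\lambda|X-X'|_2^2$. This gives the first of three facts. For the others, let $D_M(\xi)=1+\xi+\dots+\xi^{M-1}$, where $\xi$ is one of the further variables.

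\begin{enumerate}
\item[(F1)] Suppose that the law of $\by[X'_a,\lambda_a]$ does not depend on $a$. Suppose also that, for every $r\ge2$, $\lambda_a|X'_a|_r^r$ is bounded and $\lambda_a|X_a-X'_a|_r^r\to0$. Then $\by[X_a,\lambda_a]$ converges to that law in the sense of $\rightsquigarrow$.
\item[(F2)] If $\xi$ does not occur in $X$, then $\by[D_M(\xi)X,\lambda/M]$ has the same law as $\by[X,\lambda]$, and $|D_M(\xi)X|_r=M^{1/r}|X|_r$.
\item[(F3)] For any $X$, we have $\big|D_M(\xi)\,(X-X|_{\xi=1})\big|_r=o(M^{1/r})$ as $M\to\infty$.
\end{enumerate}
Fact (F2) holds because sums of independent Poisson variables are Poisson. Fact (F3) follows from $|D_M(\xi)(\xi^h-1)|_r^r\le2\min(|h|,M)$ and dominated convergence.

We also use $\chi_L(\xi)=(\xi+\dots+\xi^L)/L$, for which $\chi_L(1)=|\chi_L|_1=1$ and $|\chi_L|_2=L^{-1/2}$.

\begin{lemma}\label{lem:exp}
If the $j$th entry of $X\in\fB^d$ equals $\exp(\Psi)$ with $\Psi\in\fB$, then $\by[X,\lambda]\in\cT$ for every $\lambda>0$.
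\end{lemma}
\begin{proof}
Write $X=\exp(\Psi)(\be_j+Z)$, where $Z\in\fB^d$ has $j$th entry zero. By (F1), we may assume that $\Psi$ and $Z$ are Laurent polynomials in all variables, including $v$. Let $\exp_R$ be the Taylor polynomial of degree $R$ of the exponential function. With two new variables $\xi$ and $\eta$, put
\[
\tilde X=\{1-\chi_L(\eta)\}\,D_M(\xi)\,\exp_R(\xi\Psi)\,(\be_j+\xi Z).
\]
As $L,R\to\infty$, $\tilde X$ converges in $|\cdot|_2$ to $D_M(\xi)\exp(\xi\Psi)(\be_j+\xi Z)$. By (F1)--(F3), the process with this kernel and parameter $\lambda/M$ converges to $\by[X,\lambda]$ as $M\to\infty$. So it suffices to show $\by[\tilde X,\lambda/M]\in\cT$ for fixed $L$, $M$ and $R$, where $R$ is so large that $\exp_R$ has no zero of modulus at most $|\Psi|_1$.

We replace all variables by powers of $z$ such that different monomials fall on different phases. This is a Kronecker substitution. Only finitely many monomials $\zeta^\beta\xi^h\eta^{h'}$ occur in $\tilde X$. Choose an integer vector $\mathbf{n}$ and an integer $n_0$ such that $\ell(\beta,h)=\mathbf{n}^\top\beta+n_0h$ is injective on the pairs $(\beta,h)$ that occur.

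Take as the rate a large prime $m$. Since $w$ is not a positive integer, $m$ does not divide $q=\max\{1,\lceil wm\rceil\}$. There is an integer $\gamma$ such that the numbers $\gamma\ell(\beta,h)+qh'$ are distinct modulo $m$. Indeed, two monomials with the same $(\beta,h)$ never collide if $m>L$. Any other pair collides for exactly one residue $\gamma$ once $m$ is large, and the number of pairs does not depend on $m$. Substitute
\[
v=z^m,\qquad\zeta^\beta=z^{\gamma\mathbf{n}^\top\beta},\qquad\xi=z^{\gamma n_0+m\Delta},\qquad\eta=z^q .
\]
Choose the integer $\Delta$ so large that $\xi$, $\xi\Psi$ and $\xi Z$ become polynomials in $z$ without constant term. The delay $\Delta$ only shifts profiles. Hence, applying the filter $\tilde X(z)$ to one i.i.d.\ centered Poisson sequence with parameter $\lambda/M$ and keeping every $m$th value gives exactly the law of $\by[\tilde X,\lambda/M]$.

It remains to realize this filter by a stable autoregression. Define the polynomial
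\[
a(z)=(1-z)\,\frac{1-\chi_L(z^q)}{1-z^q}\,D_M(\xi)\,\exp_R(\xi\Psi).
\]
Then $a(0)=1$ and $c(z)a(z)(\be_j+\xi Z)=\tilde X(z)$. The first three factors of $a$ have no zeros in the open unit disc. The polynomial $\xi\Psi$ is bounded by $|\Psi|_1$ on the unit circle, hence in the disc. So the last factor has no zeros there either.

For $\varrho<1$, the function $a(\varrho z)$ has no zeros in a disc of radius larger than one. Let $g_j$ be a Taylor polynomial of $1/a(\varrho z)$. For large degree, $g_j$ has no zeros in the closed unit disc. As the degree grows and then $\varrho\uparrow1$, $1/g_j$ converges to $a$ in the norm of $\fA$. Use this $g_j$ in \eqref{eq:star}, and let $g_i$ be the $i$th entry of $\xi Z$ for $i\ne j$. Let $\epsilon_{t,j}$ be centered Poisson with parameter $\lambda/M$, and let the scale of the other innovations tend to zero. By continuity at the fixed rate $m$, the records converge to $\by[\tilde X,\lambda/M]$.
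\end{proof}

\begin{lemma}\label{lem:mult}
Let $X$ be as in Lemma \ref{lem:exp}, and let $f$ be a real Laurent polynomial in the variables $\zeta$ alone. Then $\by[fX,\lambda]\in\cT$ for every $\lambda>0$.
\end{lemma}
\begin{proof}
View $f$ as a function on the torus, so that $f(\bar\zeta)=\overline{f(\zeta)}$. Replace its values of modulus less than $\varepsilon$ by $\varepsilon$. Choose a bounded measurable logarithm of the result on $\{\operatorname{Im}\zeta_1>0\}$, and extend it by conjugation. Its Fej\'er means $g_a$ are Laurent polynomials with real coefficients. They are uniformly bounded and converge in $L_2$, so $\exp(g_a)$ converges in $L_2$ to the modified function. By Parseval's identity, $f$ is thus a limit in $|\cdot|_2$ of series $\exp(g)$ with real Laurent polynomials $g$. Lemma \ref{lem:exp} applies to $\exp(g)X$, and $|\{f-\exp(g)\}X|_r\le|f-\exp(g)|_2|X|_1$. Now use (F1).
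\end{proof}

\begin{lemma}\label{lem:fin}
Every process $\by[X,\lambda]$ with finitely many non-zero profiles lies in $\cT$.
\end{lemma}
\begin{proof}
Call the profiles $\phi_\alpha$. By (F1), we may assume that the $j$th entry of each $\phi_\alpha$ is a Laurent polynomial without zeros on the unit circle. After a shift of $\phi_\alpha$, this entry has winding number zero. Up to a sign $s_\alpha$, it then has a logarithm that is analytic near the circle and real at $v=1$. Hence,
\[
\phi_\alpha=s_\alpha\exp(\psi_\alpha)(\be_j+Z_\alpha),\qquad\psi_\alpha\in\fA,\quad Z_\alpha\in\fA^d,
\]
where $Z_\alpha$ has $j$th entry zero. Use one variable $\zeta_\alpha$ per profile, and define
\[
X^L=\exp\Big\{\sum_\alpha\psi_\alpha\chi_L(\zeta_\alpha)\Big\}\Big\{\be_j+\sum_\alpha Z_\alpha\chi_L(\zeta_\alpha)\Big\},\qquad f_M=\sum_\alpha s_\alpha\zeta_\alpha D_M(\zeta_\alpha).
\]
By Lemma \ref{lem:mult}, $\by[f_MX^L,\lambda/M]\in\cT$.

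The exponential series and Young's inequality give
\[
|\exp(\psi_\alpha\chi_L)|_1\le e^{\|\psi_\alpha\|},\qquad|\exp(\psi_\alpha\chi_L)-1|_2\le e^{\|\psi_\alpha\|}L^{-1/2}.
\]
As $\chi_L(1)=1$, it follows that $\big|X^L|_{\zeta_\alpha=1}-s_\alpha\phi_\alpha\big|_2=O(L^{-1/2})$. Put $X'_M=\sum_\alpha\phi_\alpha\zeta_\alpha D_M(\zeta_\alpha)$. By (F2) and (F3),
\[
\limsup_{M\to\infty}M^{-1/r}\,|f_MX^L-X'_M|_r=O(L^{-1/2})\qquad\forall r\ge2 .
\]
The kernel $X'_M$ consists of $M$ copies of each profile. So $\by[X'_M,\lambda/M]$ has the target law, and $M^{-1}|X'_M|_r^r$ does not depend on $M$. Let $L\to\infty$ with $M=M(L)$ growing fast enough, and apply (F1).
\end{proof}

\subsubsection*{Completion of the proof}
Let $\by$ be the records under $P$. Approximate the Kolmogorov measure of each innovation, weakly and in all moments, by measures $\sum_a\lambda_ax_a^2\delta_{x_a}$ with finitely many $x_a\ne0$ and rational $\lambda_a>0$. All these $\lambda_a$ are integer multiples of one $\lambda>0$. So each approximating innovation is a finite linear combination of independent centered Poisson variables with parameter $\lambda$. Inserting them in \eqref{eq:poly} gives processes as in Lemma \ref{lem:fin}, and these converge to $\by$. Hence, there are star models with records $\by^{(a)}\rightsquigarrow\by$.

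Add to every innovation of these models an independent centered Gaussian variable with $\varepsilon$ times its variance. The new innovations are non-Gaussian and satisfy \ref{a:id}. The records become $\by^{(a)}+\sqrt\varepsilon\,\mathbf{g}^{(a)}$, where $\mathbf{g}^{(a)}$ is an independent Gaussian process with the covariances of $\by^{(a)}$. Define $\mathbf{g}$ from $\by$ in the same way.

For fixed $T$, the covariance matrices of $\mathbf{g}^{(a)}$ converge to a non-singular limit. Together with the weak convergence of $\by^{(a)}$, this implies that the densities of $\by^{(a)}+\sqrt\varepsilon\,\mathbf{g}^{(a)}$ converge pointwise. By Scheff\'e's lemma, these processes converge strongly to $\by+\sqrt\varepsilon\,\mathbf{g}$. As $\varepsilon\to0$, the latter converges strongly to $\by$, because $(\by_1,\dots,\by_T)$ has a density and translation is continuous in $L_1$. A diagonal sequence gives the models $Q_a$. \qed

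\subsection{Proof of Theorem \ref{th:gauss}}
Let $S=\AN^*(j)\cup\{j\}$, so that $k\notin S$. Let $G$ be the set of series with Gaussian innovations and $J$ its complement. Put $G_1=G\cap S$ and $G_2=G\setminus S$, and list $G_1$ before $G_2$. We construct models without edges from $S^c$ to $S$.

\subsubsection*{Recombining the Gaussian equations}
If $i\in J$ and $A_{S,i}\not\equiv0$, then the $i$th row of $W$ is supported on $S$, by the definition of $\AN^*(j)$. Since $W_{ii}(0)=A_{ii}(0)=1$, this yields
\[
A_{S,\,J\setminus S}\equiv0,\qquad W_{J\cap S,\,S^c}\equiv0 .
\]
By \ref{a:dag}, all principal submatrices of $W(0)$ and $A(0)$ are triangular with unit diagonal in a common ordering. From $(AW)_{S,S^c}=0$, we get
\[
E\coloneqq(A_{S,S})^{-1}A_{S,S^c}=-W_{S,S^c}(W_{S^c,S^c})^{-1}.
\]
This matrix is rational and analytic at $0$. By its two expressions, it vanishes outside its $G_1\times G_2$ block $E_{12}$. Hence, $(I,\ E_{12})\,W_{G,S^c}\equiv0$. As $W_{G_2,G_2}(0)$ is invertible, $W_{G,S^c}$ has rank $|G_2|$, both over the rational functions and at $z=0$.

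By the Hermite form, there is a real polynomial matrix $U_0$ with constant non-zero determinant such that the rows $G_1$ of $U_0W_{G,S^c}$ vanish. The rows $G_1$ of $U_0(0)$ and those of $(I,\ E_{12}(0))$ both form a basis of the left kernel of $W_{G,S^c}(0)$. Multiplying $U_0$ from the left by a constant block lower triangular matrix, we may therefore assume
\[
U_0(0)=\begin{pmatrix}I&E_{12}(0)\\0&I\end{pmatrix}.
\]
Let $W^1$ arise from $W$ by multiplying the rows $G$ by $U_0$. Then $W^1_{S,S^c}\equiv0$ and $\det W^1=\det W$. At $z=0$, the diagonal blocks of $W^1$ are $W_{S,S}+EW_{S^c,S}=(A_{S,S})^{-1}$ and $W_{S^c,S^c}$. Thus, $I-W^1(0)$ satisfies \ref{a:dag}.

\subsubsection*{Doubling the rate}
Let $U_1(z)$ be a lower triangular real polynomial matrix indexed by $G$ that is invertible for $|z|\le1$ and has $U_1(0)=I$. Let $W'(z)$ arise from $W^1(z^2)$ by multiplying the rows $G$ by $U_1(z)$. Then $W'$ satisfies \ref{a:dag} and \ref{a:stable}, and $W'_{S,S^c}\equiv0$. We use it at rate $2m$. For $i\in J$, let $\epsilon'_{t,i}$ follow the convolution square root of the law of $\epsilon_{t,i}$. For $i\in G$, let it be Gaussian with a variance $\tau_i^2>0$. In this model, $k\notin\AN(j)$.

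The new system is $A(z^2)\boldsymbol{\xi}_t$, where
\[
\boldsymbol{\xi}_{t,J}=\beps'_{t,J},\qquad\boldsymbol{\xi}_{t,G}=U_0(z^2)^{-1}U_1(z)^{-1}\beps'_{t,G}.
\]
As $w$ is a positive integer, the new window polynomial is $c(z^2)(1+z)$. The new records therefore arise from the old ones by replacing $\beps_t$ with $\tilde{\beps}_t=\boldsymbol{\xi}_{2t}+\boldsymbol{\xi}_{2t-1}$. The process $\tilde{\beps}_{t,J}$ has exactly the law of $\beps_{t,J}$, and $\tilde{\beps}_{t,G}$ is Gaussian and independent of it. We now choose $U_1$ and the $\tau_i$ to make $\tilde{\beps}_{t,G}$ nearly white with covariance $\Sigma_G=\diag(\sigma_i^2:i\in G)$.

Normalize spectral densities such that white noise has its covariance as density. If $\boldsymbol{\xi}_{t,G}$ has density $f(\omega)$, then $\tilde{\beps}_{t,G}$ has density
\[
\tilde f(\vartheta)=\frac12\sum_{\omega\in\{\vartheta/2,\ \vartheta/2+\pi\}}|1+e^{\mathrm{i}\omega}|^2f(\omega).
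\]
Choose a smooth, even, $2\pi$-periodic $\psi\ge0$ with $\psi(\omega)+\psi(\omega+\pi)=2$ that vanishes for $3\pi/4\le|\omega|\le\pi$. Put $\psi_0=\psi/|1+e^{\mathrm{i}\omega}|^2$, which is smooth. Then $f=\psi_0\Sigma_G$ would give $\tilde f=\Sigma_G$. We approximate this $f$ in $C^2$.

On $z=e^{\mathrm{i}\omega}$, factor
\[
U_0(z^2)\Sigma_GU_0(z^2)^*=L\diag(\Delta_i)L^*,
\]
with $L$ unit lower triangular and $\Delta_i>0$. All entries are real rational functions of $z$ without poles on the circle. A thin closed annular sector around the arc $|\omega|\le3\pi/4$ has connected complement. Apply Runge's theorem there to the subdiagonal entries of $L(z)/z$, take real parts of the coefficients, and multiply by $z$. This gives unit lower triangular real polynomial matrices $\tilde L$ with $\tilde L(0)=I$ that converge to $L$ in $C^2$ on the arc. As $\psi_0$ vanishes off the arc, $\tilde L\diag(\psi_0\Delta_i)\tilde L^*$ converges to $\psi_0L\diag(\Delta_i)L^*$ in $C^2$ on the whole circle.

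Now fix $\tilde L$. Approximate $1/(\psi_0\Delta_i+\varepsilon)$ in $C^2$ by positive even trigonometric polynomials, and let $\varepsilon\to0$. By the Fej\'er--Riesz theorem, $\psi_0\Delta_i$ is a $C^2$ limit of functions $\tau_i^2/|a_i|^2$, where $a_i$ is a real polynomial with $a_i(0)=1$ and no zeros in the closed unit disc. The matrix $U_1=\diag(a_i)\tilde L^{-1}$ has the required form, and
\[
f=U_0(z^2)^{-1}\,\tilde L\diag\big(\tau_i^2/|a_i|^2\big)\tilde L^*\,\{U_0(z^2)^*\}^{-1}
\]
is arbitrarily close to $\psi_0\Sigma_G$ in $C^2$.

\subsubsection*{Strong convergence}
We have obtained null models with $\tilde f\to\Sigma_G$ in $C^2$. By Parseval's identity and the Cauchy--Schwarz inequality, the autocovariances of $\tilde{\beps}_{t,G}$ converge in $\ell_1$ with weights $1+|l|$. The records are a fixed geometrically decaying filter of $\tilde{\beps}_t$, so $C_2$ converges in norm. The higher cumulants equal those under $P$.

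Fix $T$, and let $\Gamma$ be the covariance matrix of the contribution of the Gaussian innovations to $(\by_1,\dots,\by_T)$ under $P$. This vector of records has the law of
\[
\mathbf{r}+(M_J,\ \Gamma^{1/2})\,\boldsymbol{\eta}.
\]
Here $\boldsymbol{\eta}$ consists of $\beps_{m,J},\dots,\beps_{Tm,J}$ and an independent standard normal vector, $M_J$ is a fixed matrix, and $\mathbf{r}$ is independent of $\boldsymbol{\eta}$. Under the null models, the same representation holds with matrices $\Gamma_a\to\Gamma$.

The range of $\Gamma$ contains the coefficient vectors of all Gaussian innovations. By the last paragraph of Appendix \ref{app:not}, $(M_J,\ \Gamma^{1/2})$ thus has full row rank. Complete it to an invertible matrix, and add the same rows to $(M_J,\ \Gamma_a^{1/2})$. The vector $\boldsymbol{\eta}$ has a density, and invertible linear maps act continuously on densities in $L_1$. Hence, the laws of the records converge in total variation. \qed

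\subsection{Proof of Theorem \ref{th:net}}
By Theorem \ref{th:norm}, the finitely many p-values of the true null hypotheses are asymptotically uniform, uniformly over $\cM(K)$. The Bonferroni--Holm procedure therefore draws a false arrow with asymptotic probability at most $\alpha$. A path of correct arrows leads from an ancestor to a descendant, which proves (a).

In (b) and (c), all $\kappa_{4,i}\ge0$, so $P$ lies in some $\cM(K)$. By Theorem \ref{th:norm}, every pair with $\theta_k^j>0$ receives an arrow with probability tending to one. Part (b) now follows from (a) and Theorem \ref{th:pop}.

Under the assumptions of (c), all terms in \eqref{eq:theta} are non-negative. The $i$th term is positive if and only if $\epsilon_{t,i}$ is non-Gaussian, $W_{ik}\not\equiv0$ and $A_{ji}\not\equiv0$. Thus, for $k\neq j$, $\theta_k^j>0$ is equivalent to $k\Rightarrow j$, and the algorithm finds all of $\AN^*(j)$. The remaining ancestors are undetectable by Theorem \ref{th:gauss}. \qed

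\end{document}
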